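# On the Measures of Temporal Predictability That Satisfy Stone's Modified Conjecture

Claude

*Autonomous unpublished manuscript*

**The temporal predictability method works because the covariance rate of a mixture lies between those of its sources. This letter asks which other scale-invariant measures have this property for independent sources, and whether any of them can separate sources with equal autocorrelations. For stationary sources with finite variance and a spectral density, we give two answers. First, if the measure is Borel and the inequalities are strict, then on linear processes it depends only on the autocorrelation. No continuity is needed. Second, if the measure is robust to disturbances of small power, then it depends only on the autocorrelation and on the law of the zero-entropy component of the source. This exception is real: some robust measure distinguishes a source from the Gaussian source with the same autocorrelation if and only if that component is nonzero. On sources without such a component, we determine all strict robust measures and show that no nonconstant one retains the property under nonlinear mixing.**

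## 1 Introduction

In linear instantaneous blind source separation (BSS), one observes

$$\mathbf x(t)=\mathbf A\mathbf s(t), \tag{1.1}$$

where $\mathbf A$ is an unknown invertible $n\times n$ matrix, and looks for vectors $\mathbf w$ such that $\mathbf w^{\mathrm T}\mathbf x$ is a multiple of one source.

Stone (2001) proposed choosing $\mathbf w$ by maximizing temporal predictability. He conjectured that a mixture of independent sources is never more predictable than any of them. Xie, He, and Fu (2005) corrected the statement: the covariance rate of a mixture lies between the smallest and largest rates of its sources. Xie, Zhou, Yang, and Fu (2009) observed that the cost function can therefore be minimized as well as maximized. They also showed that it separates exactly those sources whose autocorrelations differ. Other second-order methods are reviewed by Pan, Matilainen, Taskinen, and Nordhausen (2022).

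Is this limitation a feature of Stone's formula, or is it forced by the two-sided inequality? A measure built on nonlinear prediction or entropy rates might conceivably keep the inequality and separate more sources.

The closest earlier work is of three kinds. Donoho (1981) and Huber (1985) studied indices that satisfy one of the two inequalities, and many of these use higher-order statistics. Their central limit argument also settles our question for measures that are continuous in the finite-dimensional distributions, and we do not claim that case as new. Mattner (1999) and Mu, Pomatto, Strack, and Tamuz (2024) characterized functionals that add over independent summands, assuming continuity and monotonicity, respectively. In decision theory, Chew (1983) and Dekel (1986) described continuous preferences that place a convex combination of lotteries between its endpoints.

Our main contribution is an answer that does not assume continuity in distribution, which fails for measures that depend on the whole past. For linear sources, measurability and strictness suffice (theorem 2). For general sources, robustness in the sense of signal-to-noise ratio (SNR) leaves just one possible kind of higher-order information (theorem 3), and we exhibit a measure that uses it (theorem 1). The proofs rest on two strengthened central limit theorems. We then derive the form of the measures and treat nonlinear mixtures.

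Throughout, a *signal* is a strictly stationary real process on $\mathbb Z$ with zero mean, finite positive variance, and a spectral density. Sources are independent signals. All statements concern laws, not estimates from finite records.

## 2 Stone Measures and the Deterministic Component

The symbol $\int$ without a measure denotes the average over $\omega\in[-\pi,\pi]$. The spectral density of $s$ is $S_s$, so that $\|s\|^2=E[s(0)^2]=\int S_s$. The Gaussian signal with density $S$ is $g_S$. We write $s\oplus y$ for the sum of independent versions of $s$ and $y$, and

$$s^{[N]}=N^{-1/2}(s\oplus\cdots\oplus s)\qquad(N\text{ terms}).$$

The same notation is used for random variables.

In the stationary regime, the covariance rate is

$$\gamma_s=\frac{c_s^{\lambda_L}}{c_s^{\lambda_S}},\qquad c_s^\lambda=\int\frac{|1-e^{i\omega}|^2}{|1-\lambda e^{i\omega}|^2}\,S_s(\omega). \tag{2.1}$$

We isolate the properties on which the method relies.

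**Definition 1.** *A Stone measure is a real function $\Gamma$ of the law of a signal such that $\Gamma(as)=\Gamma(s)$ for $a\ne0$ and*

$$\min\{\Gamma(s),\Gamma(y)\}\le\Gamma(s\oplus y)\le\max\{\Gamma(s),\Gamma(y)\}. \tag{2.2}$$

*It is strict if both inequalities are strict whenever $\Gamma(s)\neq\Gamma(y)$. It separates a set of sources if it gives them pairwise different values.*

If two sources have the same value, so do all their mixtures, and $\Gamma$ cannot locate them. In particular,

$$\Gamma(s^{[N]})=\Gamma(s). \tag{2.3}$$

If a strict measure separates the sources, its maximum and minimum over $\mathbf w^{\mathrm T}\mathbf x$ are attained only at sources.

**Remark.** We impose equation 2.2 for independent signals, as Stone did. Imposing it for all uncorrelated signals would make the question easy. Let $g$ be Gaussian, independent of $s$, with the same density. Then $s+g$ and $s-g$ are uncorrelated and have the same law. Both $s$ and $g$ are mixtures of them, so $\Gamma(s)=\Gamma(g)$.

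**Definition 2.** *$\Gamma$ is Borel if it is a Borel function of the law, for the topology of convergence of finite-dimensional distributions. It is robust if, for every density $S$ and every $\varepsilon>0$, there is $\delta>0$ such that $|\Gamma(y)-\Gamma(s)|<\varepsilon$ for all jointly stationary signals $s,y$ with $S_s=S$ and $\|y-s\|<\delta$.*

Robustness says that an estimate with high SNR has nearly the value of the source. The covariance rate is a strict, Borel, robust Stone measure.

A second example comes from ergodic theory. Every stationary system has a largest invariant $\sigma$-field of zero entropy, its Pinsker $\sigma$-field $\Pi$ (Rokhlin, 1967). For a square-integrable stationary process, put

$$d_s(t)=E[s(t)\mid\Pi],\qquad r_s=s-d_s. \tag{2.4}$$

We call $d_s$ the *deterministic component*, and we call $s$ *regular* if $d_s=0$. The two components are uncorrelated at all lags, so for a signal $S_s=S_{d_s}+S_{r_s}$. The following classical facts show that $d_s$ is the part that can be predicted from the quantized remote past. The appendix recalls their derivation.

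**Lemma 1.** *Let $q$ be a stationary process with finitely many values, and let $\mathcal F_t=\sigma(q(u):u\le t)$. Then, in mean square,*

$$E[q(0)\mid\mathcal F_{-k}\vee\Pi]=E[q(0)\mid\mathcal F_{-k}]\longrightarrow d_q(0)\qquad(k\to\infty). \tag{2.5}$$

*For every signal $s$, the component $d_s$ is measurable with respect to the tail $\sigma$-field of $s$. It is the same function of $s$ in every stationary system that carries $s$.*

Thus martingale differences and signals with trivial tail are regular. So are all signals obtained by applying a time-invariant function to an independent and identically distributed (i.i.d.) sequence, because such a sequence has trivial $\Pi$. These include the Gaussian signals.

**Theorem 1.** *The ratio $D(s)=\|d_s\|^2/\|s\|^2$ is a strict, Borel, robust Stone measure.*

**Proof.** By lemma 1, the map $s\mapsto d_s$ is linear and contractive on any jointly stationary family. This gives scale invariance and robustness. If $s$ and $y$ are independent, so are $d_s$ and $d_y$. Hence $D(s\oplus y)$ is the average of $D(s)$ and $D(y)$ with weights $\|s\|^2$ and $\|y\|^2$.

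Finally, fix simple functions with $\phi_m(x)\to x$ and $|\phi_m(x)|\le|x|$, and put $q_m(t)=\phi_m(s(t))$. Then

$$\|d_s\|^2=\lim_m\lim_k\lim_l E\Big[\big(E[q_m(0)\mid q_m(-l),\dots,q_m(-k)]\big)^2\Big],$$

which is an iterated limit of Borel functions of the law. ∎

The idea of filtering a zero-entropy process from a random one goes back to Furstenberg (1967).

## 3 Separability Analysis

Call a signal *linear* if it has the form

$$s(t)=\sum_{j=1}^m\sum_{k\in\mathbb Z}\psi_j(k)\,\xi_j(t-k), \tag{3.1}$$

where the filters $\psi_j$ are square summable and the $\xi_j$ are independent i.i.d. sequences with zero mean and finite variance. This class contains the i.i.d. sources, the ARMA sources with i.i.d. innovations, and their mixtures.

**Theorem 2.** *Let $\Gamma$ be a strict Borel Stone measure, which need only be defined on linear signals. Then $\Gamma(s)=\Gamma(g_{S_s})$ for every linear signal $s$.*

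Proofs for this section and the next are collected in the appendix.

The ordinary central limit theorem does not give theorem 2, because a Borel function need not respect limits. We replace convergence by an identity.

**Lemma 2.** *Let $\xi$ have mean zero and variance one, let $Z$ be standard normal, and let $\varepsilon>0$. For every sufficiently large $N$, there are zero-mean random variables $V,W$, each of variance $\varepsilon$, such that $\xi^{[N]}\oplus V$ and $Z\oplus W$ have exactly the same law.*

We turn to arbitrary signals. Let $\tilde s=d_s\oplus g_{S_{r_s}}$, where a vanishing summand is omitted. Thus $\tilde s$ keeps the deterministic component and replaces the rest by independent Gaussian noise with the same spectrum.

**Theorem 3 (reduction theorem).** *Every robust Stone measure satisfies $\Gamma(s)=\Gamma(\tilde s)$ for every signal $s$.*

Strictness is not required here. The proof uses the distance of Gray, Neuhoff, and Shields (1975),

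$$\bar\rho(s,y)=\inf\|s-y\|,$$

where the infimum runs over all jointly stationary couplings.

**Lemma 3.** *For every signal $s$, we have $\bar\rho(s^{[N]},\tilde s^{[N]})\to0$. Moreover,*

$$\lim_{N\to\infty}\bar\rho\big(s^{[N]},g_{S_s}\big)^2=2\int\Big(S_s-\sqrt{S_sS_{r_s}}\Big). \tag{3.2}$$

*In particular, the central limit theorem holds in $\bar\rho$ if and only if $s$ is regular.*

We can now compare Stone's formula with all its competitors.

**Corollary 1.** *For regular sources $s_1,\dots,s_n$ of unit variance, the following are equivalent:*

*a. Some robust Stone measure separates them.*

*b. Their autocorrelations are pairwise different.*

*c. The covariance rate separates them for almost every $(\lambda_L,\lambda_S)\in(0,1)^2$.*

*For linear sources, "robust" may be replaced by "strict Borel" in statement a.*

The equivalence of b and c is essentially the result of Xie et al. (2009). The new implication is from a to b. It shows that on these sources, the two-parameter family of equation 2.1 already separates everything that any such measure can separate.

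Regularity is the exact limit of this conclusion.

**Corollary 2.** *Some robust Stone measure separates $s$ from $g_{S_s}$ if and only if $s$ is not regular.*

Indeed, theorem 3 applies when $d_s=0$. Otherwise $D(s)>0=D(g_{S_s})$.

## 4 Algorithms and Nonlinear Mixtures

The covariance rate of $s$ is the root $c$ of $c_s^{\lambda_L}-c\,c_s^{\lambda_S}=0$, an equation that is linear in $S_s$. On regular signals, every strict robust measure is defined by an equation of this kind.

**Theorem 4.** *Let $\Gamma$ be a strict robust Stone measure. Its values on regular signals form an interval $J$. For each $c\in J$, there is a bounded even function $h_c$ such that every regular signal satisfies*

$$\operatorname{sign}\big(\Gamma(s)-c\big)=\operatorname{sign}\int h_cS_s. \tag{4.1}$$

*Conversely, a function of the spectral density that has an interval as its range and admits such a representation is a strict robust Stone measure.*

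Given theorem 3, this is a spectral version of the implicit representation of Dekel (1986).

The class is larger than that of ratios. For example, $h_c(\omega)=(|\omega|-c)^3$ defines a member of it. For interior $c$, equation 4.1 determines $h_c$ up to a positive factor. These cubic weights span four dimensions, whereas the weights of a monotone function of a ratio span at most two.

Theorem 4 also describes the separation procedure for each measure. Suppose that the sources are regular, and let $\mathbf S_{\mathbf x}$ be the spectral density matrix of the observations. Then

$$\mathbf C(c)=\int h_c\mathbf S_{\mathbf x}=\mathbf A\,\operatorname{diag}\Big(\int h_cS_{s_1},\dots,\int h_cS_{s_n}\Big)\mathbf A^{\mathrm T}. \tag{4.2}$$

The number of negative eigenvalues of $\mathbf C(c)$ equals the number of sources with $\Gamma(s_i)<c$, so the values $\Gamma(s_i)$ can be located by bisection. At a value taken by only one source, the null vector of $\mathbf C(c)$ extracts that source. For the covariance rate, this is the usual generalized eigenproblem.

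In continuous-time slow feature analysis, the slowest nonlinear function of independent sources can be taken to depend on one source (Sprekeler, Zito, & Wiskott, 2014). No corresponding principle holds in general for the measures of theorem 4.

**Theorem 5.** *Let $\Gamma$ be a strict robust Stone measure that is not constant on regular signals. Then there are two independent, three-valued regular sources $s_1,s_2$ and a number $c$ with the following properties. Every signal of the form $f(s_i(t))$ has value $c$. Some signal of the form $F(s_1(t),s_2(t))$ has a value above $c$, and another has a value below $c$.*

## 5 Examples

Three exact examples show the roles of the assumptions.

**5.1 Separable Sources with Identical Pair Distributions.** Xie et al. (2009) illustrate inseparability with uniformly distributed sources. Let $\alpha$ be irrational, let $u,v$ be independent and uniform on $[0,1)$, and consider the chirp

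$$z(t)=\{\alpha t^2+ut+v\}-\tfrac12,$$

where braces denote the fractional part. A time shift acts by the skew translation $(u,v)\mapsto(u+2\alpha,\,v+u+\alpha)$ of the torus, which preserves area and has zero entropy. Hence $z$ is stationary and $d_z=z$. Any two of its samples are independent and uniform.

Form $s_p$ by keeping each sample of $z$ independently with probability $p$, and otherwise replacing it by a fresh uniform variable on $[-\frac12,\frac12)$. Every $s_p$ has the one- and two-dimensional distributions of i.i.d. uniform noise. However, $s_p-pz$ is a martingale difference sequence, so $d_{s_p}=pz$ and $D(s_p)=p^2$.

Thus $D$ separates any number of independent sources of this kind with different $p$, although all their covariance rates agree. The unmixing vectors are the generalized eigenvectors of the covariance matrices of $d_{\mathbf x}$ and $\mathbf x$.

**5.2 Strictness.** Let $\Gamma(s)=1$ if $s(0)$ is normal and $\Gamma(s)=0$ otherwise. By Cramér's decomposition theorem, this is a Borel Stone measure. So strictness cannot be omitted from theorem 2.

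**5.3 Bounded Signals.** Let $R(s)$ be the length of the smallest interval that contains $s(0)$ almost surely. This quantity adds over independent summands and was used for BSS by Pham (2000). With $\Delta s(t)=s(t)-s(t-1)$, the ratio $R(s)/R(\Delta s)$ satisfies equation 2.2 strictly on bounded signals.

For bounded i.i.d. noise passed through a summable filter $\psi$, the ratio equals $\|\psi\|_1/\|\Delta\psi\|_1$. This is $1/2$ for the identity filter. It is $4/5$ for the causal all-pass filter with $\psi(0)=-1/2$ and $\psi(k)=3\cdot2^{-k-1}$ for $k\ge1$. Both outputs are white. By theorem 2, this ratio has no strict Borel extension to all linear signals that is a Stone measure.

## 6 Conclusion

The restriction of the temporal predictability method to sources with different autocorrelations follows from the two-sided inequality itself. It applies to every strict Borel measure on linear sources and to every robust measure on regular sources. A robust measure can escape it only through a deterministic component, and $D$ does so. We have not determined whether strictness and measurability suffice for all regular sources, nor classified the measures on signals with a deterministic component.

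## Appendix

**Proof of Lemma 1.** We use two facts of entropy theory, neither of which requires ergodicity (Rokhlin, 1967). The tail $\mathcal T=\bigcap_t\mathcal F_t$ is contained in $\Pi$, and

$$H(q(0)\mid\mathcal F_{-1}\vee\Pi)=H(q(0)\mid\mathcal F_{-1}).$$

By the chain rule and the invariance of $\Pi$, the same equality holds for the block $(q(-k+1),\dots,q(0))$ given $\mathcal F_{-k}$. The block is therefore conditionally independent of $\Pi$ given $\mathcal F_{-k}$, which is the equality in equation 2.5.

Both sides converge to $E[q(0)\mid\mathcal T]$, which is $\Pi$-measurable. Conditioning on $\Pi$ identifies this limit as $d_q(0)$. The assertions about $s$ follow by approximating $s(0)$ in mean square by simple functions of $s(0)$. ∎

**Proof of Lemma 2.** We combine Wiener's localization argument with the classical fact that distinct characteristic functions can agree on an interval.

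Choose $R$ with $12/R^2<\varepsilon/2$. For a finite real signed measure $\mu$, write $\hat\mu(u)=\int e^{iux}d\mu(x)$. Let $\mathcal A$ be the real Banach algebra of restrictions of these transforms to $[-R,R]$. The norm is the infimum of the total variations of the representing measures, and it dominates the supremum norm.

We first note that

$$\hat\mu(\cdot/\sqrt N)\to\hat\mu(0)\quad\text{in }\mathcal A. \tag{A.1}$$

To see this, take a real $k\in L^1(\mathbb R)$ with $\hat k=1$ on $[-R,R]$. On that interval, the difference of the two sides is the transform of $\int[k(\cdot-x/\sqrt N)-k]\,d\mu(x)$. The $L^1$ norm of this function tends to zero, by continuity of translation and dominated convergence.

Put $a_j(u)=E[\xi^je^{iu\xi/\sqrt N}]$ for $j=0,1,2$. By equation A.1, these converge in $\mathcal A$ to $1,0,1$, respectively. For large $N$, therefore, $a_0$ is invertible in $\mathcal A$ and $\ell(u)=N\log a_0(u)+u^2/2$ is defined on $[-R,R]$. We have $\ell(0)=\ell'(0)=0$ and

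$$\ell''=1-a_2/a_0+(a_1/a_0)^2\to0\quad\text{in }\mathcal A.$$

For large $N$, it follows that $-\ell''=\hat\mu_+-\hat\mu_-$ on $[-R,R]$, where $\mu_\pm$ are positive measures of mass less than $\varepsilon/2$.

By Kolmogorov's formula for infinitely divisible laws,

$$\varphi_\pm(u)=\exp\int\frac{e^{iux}-1-iux}{x^2}\,d\mu_\pm(x)$$

are the characteristic functions of zero-mean variables $X_\pm$ with variances $\mu_\pm(\mathbb R)$. Their exponents have second derivatives $-\hat\mu_\pm$. Integrating twice gives

$$a_0(u)^N\varphi_-(u)=e^{-u^2/2}\varphi_+(u),\qquad|u|\le R. \tag{A.2}$$

Let $U$ have density proportional to $(\sin(Rx/4)/x)^4$. It has mean zero and variance $12/R^2$, and its characteristic function vanishes outside $[-R,R]$. After multiplication by that function, equation A.2 holds for all real $u$.

Thus $V=X_-\oplus U$ and $W=X_+\oplus U$ satisfy the required identity. Their variances are less than $\varepsilon$, and the identity shows that they are equal. Adding a normal variable of the same variance to each makes both variances exactly $\varepsilon$. ∎

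**Proof of Theorem 2.** Rescale the filters in equation 3.1 so that all innovations of $s$ have variance one, and keep these filters fixed. Let $\mathcal L$ consist of all signals of that form whose innovations have a common positive variance and otherwise arbitrary zero-mean laws. This family contains $s$ and $g=g_{S_s}$. It is closed under scaling and under countable independent sums with summable variances.

We use strictness in the following form:

$$\Gamma(b\oplus y)=\Gamma(b)\quad\text{implies}\quad\Gamma(y)=\Gamma(b). \tag{A.3}$$

1. Choose $x_1,x_2,\ldots\in\mathcal L$, with unit innovation variance, such that every value of $\Gamma$ on $\mathcal L$ is at least some $\Gamma(x_i)$ and at most some $\Gamma(x_{i'})$. To do so, approach the infimum and the supremum, and include them if they are attained. Let $i(k)$ take each index infinitely often. Applying lemma 2 to each of the $m$ innovation laws, we obtain integers $N_k$ and signals $v_k,w_k\in\mathcal L$, with innovation variance $2^{-k}$, such that

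$$x_{i(k)}^{[N_k]}\oplus v_k\ \overset{\rm law}{=}\ g\oplus w_k. \tag{A.4}$$

2. Fix $y\in\mathcal L$. For a sequence $\sigma=(\alpha_k,\beta_k)_{k\ge1}$ of pairs of bits, put

$$b_\sigma=y\oplus\bigoplus_k\alpha_kv_k\oplus\bigoplus_k\beta_kw_k,\qquad F(\sigma)=\Gamma(b_\sigma),\qquad G(\sigma)=\Gamma(b_\sigma\oplus g).$$

   The law of $b_\sigma\in\mathcal L$ is continuous in $\sigma$, so $F$ and $G$ are Borel. Let $\sigma'_k$ and $\sigma''_k$ be obtained by overwriting the $k$th pair of $\sigma$ with $(1,0)$ and $(0,1)$, respectively. By equation A.4, the signals $b_{\sigma'_k}\oplus x_{i(k)}^{[N_k]}$ and $b_{\sigma''_k}\oplus g$ have the same law. By equations 2.2 and 2.3, $G(\sigma_k'')$ lies between $F(\sigma_k')$ and $\Gamma(x_{i(k)})$.

3. Let the bits be independent and fair. A Borel function of $\sigma$ can be approximated in probability by functions of finitely many bits. The laws of $\sigma'_k$ and $\sigma''_k$ have densities at most 4 with respect to that of $\sigma$. It follows that $F(\sigma'_k)\to F(\sigma)$ and $G(\sigma''_k)\to G(\sigma)$ in probability. For each $i$, pass to an almost surely convergent subsequence with $i(k)=i$. Almost surely, then, $G(\sigma)$ lies between $F(\sigma)$ and $\Gamma(x_i)$ for every $i$.

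4. By the choice of the $x_i$, this forces both $G(\sigma)\le F(\sigma)$ and $G(\sigma)\ge F(\sigma)$. Equation A.3 gives $\Gamma(b_\sigma)=\Gamma(g)$ almost surely.

Apply this conclusion with $y=g$ and with $y=g\oplus s$, and choose a sequence $\sigma$ for which it holds in both cases. We obtain a signal $b$ with $\Gamma(b)=\Gamma(b\oplus s)=\Gamma(g)$. Equation A.3 now gives $\Gamma(s)=\Gamma(g)$. ∎

**Proof of Lemma 3.** We couple block by block, in the manner of Ornstein (1974). Write $d=d_s$, $r=r_s$, and $g=g_{S_r}$. The first assertion is trivial if $r=0$, so assume otherwise. For a sequence indexed by $t\ge1$, use the seminorm

$$|y|_*=\limsup_{T\to\infty}\Big(\frac1T\sum_{t=1}^TE[y(t)^2]\Big)^{1/2}.$$

Let $W_2$ denote the quadratic Wasserstein distance, and fix $\varepsilon>0$.

1. Choose a simple function $\phi$ such that $q(t)=\phi(s(t))$ satisfies $\|s-q\|\le\varepsilon$. Then $r_q$ is bounded and $\|r-r_q\|\le\varepsilon$. Put $\mathcal G_t=\mathcal F_t\vee\Pi$, with $\mathcal F_t$ as in lemma 1. By equation 2.5, $E[r_q(t)\mid\mathcal G_0]\to0$ in mean square. Let $\psi$ be the filter with frequency response $\sqrt{S_r}$. Choose $L$ so large that

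$$\frac1L\sum_{t=1}^LE\Big[\big(E[r_q(t)\mid\mathcal G_0]\big)^2\Big]\le\varepsilon^2,\qquad\sum_k\psi(k)^2\min\{1,|k|/L\}\le\varepsilon^2. \tag{A.5}$$

   For $j\ge0$ and $jL<t\le(j+1)L$, put $m(t)=r_q(t)-E[r_q(t)\mid\mathcal G_{jL}]$. Let $M_j\in\mathbb R^L$ be the $j$th block of $m$, and let $\Sigma$ be its covariance matrix. In root mean square, $M_j$ is within $2\varepsilon\sqrt L$ of the corresponding block of $r$. Take $N$ independent copies of the whole system, and form all normalized sums from these copies. Since $r-m$ has zero mean, $|r^{[N]}-m^{[N]}|_*\le2\varepsilon$.

2. Let $\mathcal H_j$ be generated by the $N$ copies of $\mathcal G_{jL}$. Given $\mathcal H_j$, the copies of $M_j$ are independent, centered, and uniformly bounded. The average of their conditional covariance matrices tends to $\Sigma$ almost surely, by the law of large numbers. By Lindeberg's theorem and the convergence of second moments, the conditional law of $M_j^{[N]}$ tends to $\mathcal N(0,\Sigma)$ in $W_2$ almost surely. These distances are uniformly bounded. Hence, for large $N$,

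$$E\Big[W_2^2\big(\operatorname{law}(M_j^{[N]}\mid\mathcal H_j),\,\mathcal N(0,\Sigma)\big)\Big]\le\varepsilon^2L.$$

   By stationarity, the left side does not depend on $j$.

3. Optimal couplings can be chosen measurably (Villani, 2009, corollary 5.22). Using a fresh independent uniform variable $U_j$, couple $M_j^{[N]}$ optimally, given $\mathcal H_j$, to a vector $Y_j$ with law $\mathcal N(0,\Sigma)$. Then $Y_j$ has this law conditionally on $\mathcal H_j$ and $U_0,\dots,U_{j-1}$. These determine the earlier vectors $Y_i$ and the entire path of $d^{[N]}$. The $Y_j$ are therefore i.i.d. and independent of $d^{[N]}$. Their concatenation $Y$ satisfies $|m^{[N]}-Y|_*\le\varepsilon$.

4. Write $g=\psi*\zeta$, with $\zeta$ standard white Gaussian noise. Define $g^\circ(t)$ by keeping only those $\zeta(u)$ for which $u$ lies in the block of $t$. The blocks of $g^\circ$ are i.i.d. By equation A.5, each is within $\varepsilon\sqrt L$ of the corresponding block of $g$ in root mean square.

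   Now take a Gaussian pair with the same joint covariance as $M_0$ and $(r(1),\dots,r(L))$. It shows that $\mathcal N(0,\Sigma)$ is within $2\varepsilon\sqrt L$, in $W_2$, of the law of a block of $g$. We can thus couple $Y$ to $g^\circ$ blockwise with $|Y-g^\circ|_*\le3\varepsilon$, and then to $g$ with $|Y-g|_*\le4\varepsilon$. Generate $g^\circ$ and $g$ from $Y$ using fresh randomness, so that $g$ remains independent of $d^{[N]}$.

For all large $N$, we have coupled $s^{[N]}=d^{[N]}+r^{[N]}$ with $d^{[N]}+g$ to within $7\varepsilon$ in $|\cdot|_*$. The latter process has the law of $\tilde s^{[N]}$. The averages of the first $T$ shifts of this coupling have fixed marginals, so they are tight. Any weak limit point is a stationary coupling, which extends to $\mathbb Z$. By lower semicontinuity, its root mean square error is at most $7\varepsilon$. This proves the first assertion.

For equation 3.2, consider any stationary coupling of $s^{[N]}$ and $g_{S_s}$. The Gaussian signal is regular, so it is orthogonal to the deterministic component of $s^{[N]}$. The remaining component has density $S_r$. The Cauchy–Schwarz inequality for cross-spectra gives

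$$E[s^{[N]}(0)\,g_{S_s}(0)]\le\int\sqrt{S_sS_r},$$

which is the lower bound.

For the upper bound, generate $g_{S_r}$ and $g_{S_s}$ from one white noise, independent of $d^{[N]}$, through the filters $\sqrt{S_r}$ and $\sqrt{S_s}$. This couples $\tilde s^{[N]}$ with $g_{S_s}$ with squared error

$$\int S_d+\int\big(\sqrt{S_s}-\sqrt{S_r}\big)^2=2\int\big(S_s-\sqrt{S_sS_r}\big).$$

The first assertion and the triangle inequality for $\bar\rho$ complete the proof. ∎

**Proof of Theorem 3.** Every $s^{[N]}$ has density $S_s$. Robustness and lemma 3 give $\Gamma(s^{[N]})-\Gamma(\tilde s^{[N]})\to0$. By equation 2.3, this difference equals $\Gamma(s)-\Gamma(\tilde s)$ for every $N$. ∎

**Proof of Corollary 1.** Theorems 2 and 3 show that each version of a implies b. Clearly c implies both versions of a. To derive c from b, expand equation 2.1 for a source of unit variance:

$$c_s^\lambda=\frac2{1+\lambda}\Big(1-(1-\lambda)\sum_{\tau\ge1}\lambda^{\tau-1}E[s(0)s(\tau)]\Big).$$

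The autocorrelations tend to zero, so $c_s^\lambda\to1$ as $\lambda\to1$. If $\gamma_{s_i}=\gamma_{s_j}$ for all pairs of parameters, then $c_{s_i}^\lambda/c_{s_j}^\lambda$ is constant and hence equal to one. The autocorrelations then agree. Under b, therefore, each $\gamma_{s_i}-\gamma_{s_j}$ with $i\ne j$ is a nonzero real-analytic function on $(0,1)^2$, and its zero set is null. ∎

**Proof of Theorem 4.** By theorem 3, on regular signals we may regard $\Gamma$ as a function on the cone of nonzero, even, nonnegative integrable functions. Generating two Gaussian signals from one white noise gives

$$\bar\rho(g_S,g_{S'})^2\le\int(\sqrt S-\sqrt{S'})^2\le\int|S-S'|.$$

So $\Gamma$ is continuous in $L^1$, and its range $J$ is an interval. If $J$ is a point, take $h_c=0$.

1. Let $c$ be interior to $J$, and choose densities $P,Q$ with $\Gamma(Q)<c<\Gamma(P)$. If $\Gamma(S)\le c$, there is a number $\beta(S)\ge0$ with $\Gamma(S+\beta(S)P)=c$. It exists by continuity and scale invariance, and it is unique by strictness. By equation 2.2, $\beta$ is additive and positively homogeneous on $\{\Gamma\le c\}$.

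   For an arbitrary density $S$, choose $M>0$ with $\Gamma(S+MQ)\le c$, and put

$$\ell(S)=M\beta(Q)-\beta(S+MQ).$$

   This value does not depend on $M$. The function $\ell$ is additive and positively homogeneous, and it equals $-\beta$ on $\{\Gamma\le c\}$. If $\Gamma(S)>c$, we may choose $M$ with $\Gamma(S+MQ)=c$, which gives $\ell(S)>0$. Thus $\ell$ has the sign of $\Gamma-c$.

   If $\int S$ is small enough, then $\Gamma(Q+S)<c<\Gamma(P+S)$, and so $-\ell(P)<\ell(S)<-\ell(Q)$. Hence $\ell$ extends to a bounded linear functional on the even functions in $L^1$. It is therefore given by a bounded even function $h_c$.

2. Let $c=\max J$; the minimum is treated in the same way. The set $\mathcal K=\{S:\Gamma(S)=c\}\cup\{0\}$ is a closed convex cone. By strictness, if it contains $S$, it contains every even $S'$ with $0\le S'\le S$.

   By taking a convergent countable sum, choose $S_*\in\mathcal K$ for which $B=\{S_*>0\}$ has maximal measure. Every member of $\mathcal K$ then vanishes almost everywhere outside $B$. Conversely, a density $S$ that vanishes outside $B$ is the limit of $\min\{S,MS_*\}\in\mathcal K$ as $M\to\infty$. So we may take $h_c=0$ on $B$ and $h_c=-1$ elsewhere.

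3. For the converse, equation 4.1 with $c=\Gamma(S)$ gives scale invariance. Applying it to $S+S'$ with $c=\Gamma(S)$ and with $c=\Gamma(S')$ gives equation 2.2 and strictness. The sets $\{\Gamma>c\}$ and $\{\Gamma<c\}$ are relatively open in $L^1$ for $c\in J$, and are empty or the whole cone for $c\notin J$. So $\Gamma$ is continuous in the density. Robustness follows because jointly stationary signals satisfy $\int|S_y-S_s|\le\|y-s\|(\|y\|+\|s\|)$. ∎

**Proof of Theorem 5.** Let $c$ be the value of $\Gamma$ on regular white signals. By theorem 4, $\int h_c=0$. Also $h_c\ne0$, since $\Gamma$ is not constant on regular signals. Hence $\int h_c(\omega)\cos\tau\omega\ne0$ for some $\tau\ge1$.

Take three independent i.i.d. sequences: $\xi(t)$ uniform on $\mathbb Z_3$, fair bits $b(t)$, and $\eta(t)\in\{0,1\}$ with $P(\eta(t)=1)=2/3$. Define, modulo 3,

$$\theta(t)=\begin{cases}\xi(t-\tau)+\eta(t),&\text{if }b(t-\tau)=1\text{ and }b(t)=0,\\ \xi(t),&\text{otherwise.}\end{cases}$$

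The first case has probability $1/4$, and in that case $\theta(t)=\theta(t-\tau)+\eta(t)$. Given $b$, any two distinct samples not linked in this way are independent and uniform.

If $f$ is a real function on $\mathbb Z_3$ with zero mean, then $E[f(\xi)f(\xi+1)]=-\frac12E[f(\xi)^2]$. Consequently $E[f(\xi)f(\xi+\eta)]=0$. Every signal $f(\theta(t))$ is thus white and regular, and it has value $c$.

Put $\chi(t)=e^{2\pi i\theta(t)/3}$. Then $E[\chi(t)\chi(u)]=0$ for all $t,u$. For $t>u$, the quantity $E[\chi(t)\overline{\chi(u)}]$ vanishes unless $t-u=\tau$, when it equals

$$\frac14\Big(\frac13+\frac23e^{2\pi i/3}\Big)=\frac{i}{4\sqrt3}.$$

Let $\theta_1,\theta_2$ be independent copies with values in $\{0,1,2\}$, and take $s_j=\theta_j-1$ as the sources. The regular signals

$$y_\pm(t)=\sqrt2\cos\frac{2\pi(\theta_1(t)\pm\theta_2(t))}{3}$$

have unit variance, autocorrelation $\mp1/48$ at lag $\tau$, and zero autocorrelation at all other positive lags. Their densities are $1\mp\frac1{24}\cos\tau\omega$. By equation 4.1, the values $\Gamma(y_+)$ and $\Gamma(y_-)$ lie strictly on opposite sides of $c$. ∎
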